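\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=3.5cm,bottom=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\e{\varepsilon}
\def\ee{\mathbf{e}}
\def\G{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The step sizes for which forward-backward iterations converge in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which constant step sizes the forward-backward method converges strongly from every initial point, in a Banach space with $2$-uniformly convex dual. First, in $L^p$ with $2\le p<\infty$, and in $2$-uniformly convex spaces, we bound the distance between orbits with different step sizes uniformly in time. It follows that either all admissible step sizes give strong convergence, or none does. Second, we construct an equivalent norm on Hilbert space, $q$-uniformly convex for every $q>2$, for which the sets of convergent step sizes of $m$-accretive operators are exactly the $G_\delta$ sets. For instance, the proximal point algorithm may converge strongly if, and only if, its step size is irrational. Third, we show that without uniform convexity even weak convergence can fail, and can hold on any prescribed $G_\delta$ set of step sizes and nowhere else.
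\end{abstract}

\maketitle

\section{Introduction}

In a Hilbert space, the proximal point algorithm \cite{Roc} and the forward-backward method \cite{LM} converge weakly for every admissible constant step size, as soon as there is a solution. For resolvent iterations, this remains true in uniformly convex spaces with a Fr\'echet differentiable norm \cite{BR,Rei}. Strong convergence needs more, such as oddness \cite{BBR} or the condition of Nevanlinna and Reich \cite{NR}. Its failure was shown by Genel and Lindenstrauss \cite{GL} for firmly nonexpansive mappings, by Baillon \cite{Bai} for gradient flows, by G\"uler \cite{Gul} for proximal minimization and by Hundal \cite{Hun} for alternating projections. Further examples are given in \cite{BMR} and, recently, by Bauschke and Tung \cite{BT}.

G\"uler obtained his example by transferring Baillon's from continuous to discrete time. Such transfers go back to Passty \cite{Pas} and to Miyadera and Kobayasi \cite{MK}, and are usually derived from Kobayashi's inequality \cite{Kob}; see the survey \cite{PS}. Contreras and Peypouquet \cite{CP} extended the inequality and the transfer principle to forward-backward iterations in Banach spaces with $2$-uniformly convex dual. According to \cite[Theorem 4.4]{CP}, the values of the step sizes have no bearing on convergence from all initial points, provided they form a sequence in $\ell^2\setminus\ell^1$: all such sequences behave like the underlying semigroup.

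Constant step sizes lie outside that theory, because the bound on which it rests grows like the square root of time. All of them give the same fixed points, however, and one might expect them to behave like one another. This suggests the following question, which we have not found in the literature. \emph{In the setting of \cite{CP}, which sets can occur as the set of constant step sizes giving strong convergence from every initial point?}

The answer separates spaces that the square-summable theory treats alike. In $L^p$ with $2\le p<\infty$, the main example in \cite{CP}, the expectation is correct: either all admissible step sizes work, or none does (Theorem \ref{T:law}). The same holds in the $2$-uniformly convex spaces of the class. In a general separable space of the class, the set is a $G_\delta$, and our main result is that nothing more can be said. Every $G_\delta$ set occurs, in a single space which is arbitrarily close to being Hilbert and is $q$-uniformly convex for all $q>2$ (Theorem \ref{T:main}). The behavior of the semigroup can be prescribed independently. Adding one dimension, at the cost of uniform convexity, we also realize every $G_\delta$ set for weak convergence (Theorem \ref{T:weak}). In particular, the iterates of a resolvent with a fixed point need not converge weakly in a uniformly smooth space.

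Several ideas are borrowed. The positive result starts from the recursion of Crandall and Liggett \cite{CL}, of which \cite[Lemma 5.1]{CP} is a forward-backward relative. We keep a dissipation term and interpolate in both indices, in the spirit of the error analyses in \cite{NSV,NS}. The negative results push a unit vector through infinitely many blocks with summable losses, as in \cite{Bai,Hun}, and accretivity is checked as for an interconnection of passive systems \cite{Wil}. The new ingredient is a block that measures the step size, through the numerical damping of an oscillation, at almost no cost in norm. We do not know whether Theorem \ref{T:law} holds in $L^p$ for $1<p<2$, which is outside the class considered here.

Section \ref{S:prelim} fixes the setting and states the uniform estimate. Section \ref{S:law} treats the spaces where the step size is irrelevant, and Section \ref{S:any} those where its effect can be prescribed. The two longer computations are postponed to Section \ref{S:proofs}.

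\section{Forward-backward orbits and their sets of convergent step sizes}\label{S:prelim}

Throughout, $X$ is a real Banach space with $2$-uniformly convex dual. Equivalently, there is $\kappa\ge1$ such that
\begin{equation}\label{E:smooth}
\|u+v\|^2+\|u-v\|^2\le 2\|u\|^2+2\kappa\|v\|^2
\end{equation}
for all $u,v\in X$. The value $\kappa=1$ characterizes Hilbert spaces. Since \eqref{E:smooth} says that $t\mapsto\|u+tv\|^2-\kappa t^2\|v\|^2$ is concave, the duality mapping $j$ is single-valued and
\begin{equation}\label{E:smooth2}
0\le\|u+v\|^2-\|u\|^2-2\langle j(u),v\rangle\le\kappa\|v\|^2.
\end{equation}
Recall that a space is \emph{$q$-uniformly convex} if its modulus of convexity is at least $ct^q$ for some $c>0$.

Let $A:X\to2^X$ be \emph{$m$-accretive}: $\langle j(x-y),u-v\rangle\ge0$ for $u\in Ax$ and $v\in Ay$, and $I+\lambda A$ is onto for all $\lambda>0$. This amounts to saying that each $J_\lambda=(I+\lambda A)^{-1}$ is a nonexpansive mapping defined on $X$. Let $B:X\to X$ be \emph{cocoercive}: $\langle j(x-y),Bx-By\rangle\ge\theta\|Bx-By\|^2$ for some $\theta>0$. Put $\Lambda=2\theta/\kappa$, or $\Lambda=\infty$ if $B=0$. By \eqref{E:smooth2}, the mappings
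$$E_\lambda=I-\lambda B\qquad\hbox{and}\qquad T_\lambda=J_\lambda\circ E_\lambda$$
are nonexpansive for $0<\lambda\le\Lambda$. The set of fixed points of $T_\lambda$ is $\Sigma=(A+B)^{-1}0$.

For $0<\lambda<\Lambda$, the \emph{$\lambda$-orbit} of $x\in X$ is the sequence $(T_\lambda^kx)_{k\ge0}$. The \emph{$0$-orbit} of $x\in\overline{D(A)}$ is $(\mathcal S_tx)_{t\ge0}$, where $(\mathcal S_t)$ is the nonexpansive semigroup associated with $-\dot u\in(A+B)u$. When $B=0$, the theorem of Crandall and Liggett \cite{CL} gives
\begin{equation}\label{E:CL}
\mathcal S_tx=\lim_{\lambda\to0}J_\lambda^{\lceil t/\lambda\rceil}x,
\end{equation}
uniformly for bounded $t$. Our object of study is
$$\G(A,B)=\{\lambda\in[0,\Lambda):\hbox{ every $\lambda$-orbit converges strongly}\}.$$
Along an orbit with $\lambda>0$, the distance to each point of $\Sigma$ is nonincreasing. Hence the orbit converges strongly if, and only if, $\Sigma\ne\emptyset$ and its distance to $\Sigma$ decreases to $0$.

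\begin{prop}\label{P:Gdelta}
If $X$ is separable, then $\G(A,B)$ is a $G_\delta$ set.
\end{prop}

\begin{proof}
Adding a point to a $G_\delta$ set gives a $G_\delta$ set, so we may ignore $\lambda=0$ and assume $\Sigma\neq\emptyset$. Let $(x_i)$ be dense in $X$. Since $x\mapsto\inf_k\dist(T_\lambda^kx,\Sigma)$ is $1$-Lipschitz,
$$\G(A,B)\setminus\{0\}=\bigcap_{i,n\ge1}\ \bigcup_{k\ge1}\big\{\lambda\in(0,\Lambda):\dist(T_\lambda^kx_i,\Sigma)<1/n\big\}.$$
The sets in braces are open, because $(\lambda,x)\mapsto T_\lambda x$ is continuous.
\end{proof}

We say that $X$ satisfies $(\mathrm H_p)$ in either of the following cases:
\begin{itemize}
\item $2\le p<\infty$ and $X$ is a closed subspace of an $L^p$ space;
\item $p=2$ and $X$, besides satisfying \eqref{E:smooth}, is $2$-uniformly convex.
\end{itemize}
For these spaces we have the following estimate, proved in Section \ref{S:proofs}.

\begin{thm}\label{T:uniform}
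Assume $(\mathrm H_p)$ and let $\vartheta\in(0,1)$. There is a constant $C$, depending only on $X$, $p$ and $\vartheta$, with the following property. If $\Sigma\ne\emptyset$, $0<\lambda\le\mu\le\vartheta\Lambda$ and $x\in X$, then
\begin{equation}\label{E:uniform}
\|T_\lambda^kx-T_\mu^lx\|\le C\Big(1-\frac\lambda\mu\Big)^{1/p}\dist(x,\Sigma)\qquad\hbox{whenever}\quad|k\lambda-l\mu|\le\frac\mu2.
\end{equation}
\end{thm}

At time $t\approx k\lambda$, the bound given by \cite[Theorem 2.2]{CP} is of order $\sqrt{t(\lambda+\mu)}$. The bound \eqref{E:uniform} is independent of $t$ and vanishes as $\mu\to\lambda$.

\section{Spaces where the step size is irrelevant}\label{S:law}

Estimate \eqref{E:uniform} does not say that two orbits become asymptotic to each other. It does show that their distance is a small fraction of the initial distance to $\Sigma$, and this is enough.

\begin{thm}\label{T:law}
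Assume $(\mathrm H_p)$. If $\G(A,B)$ contains one positive number, then it contains $(0,\Lambda)$.
\end{thm}

\begin{proof}
The hypothesis implies $\Sigma\ne\emptyset$. Fix $\vartheta\in(0,1)$. Let $\lambda,\mu\le\vartheta\Lambda$ be positive numbers, in either order, whose ratio is so close to $1$ that the coefficient in \eqref{E:uniform} is at most $1/2$. Suppose $\mu\in\G(A,B)$. Letting $k,l\to\infty$ in \eqref{E:uniform}, we find
$$d(x):=\lim_{k\to\infty}\dist(T_\lambda^kx,\Sigma)\le\tfrac12\dist(x,\Sigma)$$
for every $x$. Apply this to $T_\lambda^nx$ and let $n\to\infty$ to get $d(x)\le d(x)/2$. Thus $d\equiv0$ and $\lambda\in\G(A,B)$. Any two positive numbers not exceeding $\vartheta\Lambda$ are joined by finitely many such moves, and $\vartheta$ is arbitrary.
\end{proof}

The value $0$ has to be left out: if $A$ is the rotation of the plane by a right angle, then $\G(A,0)=(0,\infty)$. The proofs of Theorems \ref{T:uniform} and \ref{T:law} use cocoercivity only through the nonexpansiveness of $E_\Lambda$. Taking $A=0$, $B=I-T$ and $\Lambda=1$, we obtain the corresponding statement for Krasnosel'ski\u\i-Mann iterations.

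\begin{cor}
Assume $(\mathrm H_p)$ and let $T:X\to X$ be nonexpansive. If the iterates of $(1-\lambda)I+\lambda T$ converge strongly from every initial point for one $\lambda\in(0,1)$, then they do so for all $\lambda\in(0,1)$.
\end{cor}

\section{Spaces where the convergent step sizes can be prescribed}\label{S:any}

We now prove the converse of Proposition \ref{P:Gdelta}. The forward step is not needed.

\begin{thm}\label{T:main}
Let $\kappa>1$. There is a Banach space $X$, isomorphic to $\ell^2$, satisfying \eqref{E:smooth} and $q$-uniformly convex for every $q>2$, with the following property. For every $G_\delta$ set $G\subset[0,\infty)$ there is an $m$-accretive operator $A$ on $X$ such that $A^{-1}0=\{0\}$, all orbits converge weakly to $0$, and
$$\G(A,0)=G.$$
\end{thm}

Thus $\G(A,0)$ can be $\{1\}$, the complement of $\{1\}$, the Cantor set or the set of positive irrationals. By Proposition \ref{P:Gdelta} and Baire's theorem, it cannot be the set of positive rationals.

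The operator describes an infinite chain of cells, each made of a reservoir and a transport line. A reservoir slowly empties into its line, emitting a signal that carries a small oscillation. During transport, the implicit scheme multiplies the amplitude of the oscillation by about $e^{-\lambda/2}$. The oscillation runs along an almost flat part of the unit sphere, so the norm hardly changes. At the end of the line, a nonexpansive detector lets the signal into the next reservoir, weakening it only for selected values of the damping factor.

\subsection*{The space}
We write $|\cdot|$ and a dot for Euclidean norms and real inner products. Points of $\R\times\R\times\C$ are written $y=(y_0,y')$, with $y'\in\R\times\C$. Given an integer $m\ge1$, put $\e=e^{-m}$ and let $N$ be the norm with unit ball
$$\{y:\ y_0^2+(|y'|-\e)_+^2\le1\}.$$
This set is the sum of the Euclidean unit ball and $\{y:y_0=0,\ |y'|\le\e\}$. It follows that
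\begin{equation}\label{E:N}
\frac{|y|}{1+\e}\le N(y)\le|y|,\qquad N(y)^2=y_0^2+\big(|y'|-\e N(y)\big)_+^2,\qquad|y_0|\le N(y)\le\max\Big\{|y_0|,\frac{|y'|}\e\Big\}.
\end{equation}
Let $V_m$ be $\R\times\R\times\C$ with the norm given by
$$\|y\|^2=\Big(1-\frac1m\Big)N(y)^2+\frac1m|y|^2,$$
so that $N(y)\le\|y\|\le|y|$. For $m_0\ge1$, set
$$X=\ell^2\oplus\bigoplus_{m\ge m_0}L^2(0,\infty;V_m).$$
Here and below, direct sums carry the $\ell^2$ norm. By \eqref{E:N}, $X$ is isomorphic to $\ell^2$.

\begin{lem}\label{L:space}
The gradient of $\frac12N^2$ is $(1-\e)^{-2}$-Lipschitz for the Euclidean norm. The space $X$ satisfies \eqref{E:smooth} with the constant $\kappa_0=(1+e^{-m_0})^2/(1-e^{-m_0})^2$, and is $q$-uniformly convex for all $q>2$.
\end{lem}

\begin{proof}
The dual norm of $N$ is $N_*(\xi)=|\xi|+\e|\xi'|$. Let $\xi'\neq0$, and let $v^\perp$ be the component of a vector $v$ orthogonal to $\xi$. The second derivative of $\frac12N_*^2$ at $\xi$ in the direction $v$ is at least
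$$\Big(\frac{\xi\cdot v}{|\xi|}+\e\frac{\xi'\cdot v'}{|\xi'|}\Big)^2+|v^\perp|^2\ge(1-\e)^2|v|^2.$$
Segments avoiding the axis $\xi'=0$ are dense among all segments, so $\frac12N_*^2$ is $(1-\e)^2$-strongly convex. The first assertion follows by conjugation. Consequently, in $V_m$,
$$\|u+v\|^2+\|u-v\|^2-2\|u\|^2\le2(1-\e)^{-2}|v|^2\le2\kappa_0\|v\|^2,$$
and this inequality passes to $X$ by integration and summation.

For $u\ne v$ in $V_m$, put $F=\|u\|^2+\|v\|^2-\frac12\|u+v\|^2$, $S=|u|^2+|v|^2$, $d=|u-v|^2$ and $t=d/(8S)\le1/4$. The convexity of $N^2$ gives $F\ge d/(2m)$, and \eqref{E:N} gives $F\ge d/2-2\e S$. Using the first bound if $t<e^{-m}$ and the second otherwise, we get $F\ge d/(4\log(1/t))$. Hence $d\le C_qF^{2/q}S^{1-2/q}$, with $C_q$ independent of $m$. The same is true in $\ell^2$. Integrating, summing and using H\"older's inequality, we obtain
$$\|u-v\|^q\le C_q'\big(2-\tfrac12\|u+v\|^2\big)\le4C_q'\big(1-\tfrac12\|u+v\|\big)$$
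for all unit vectors $u,v\in X$.
\end{proof}

From now on, $m_0$ is fixed so that $\kappa_0^2\le\kappa$.

\subsection*{Filters}
Let $H=\R\times\C$ with its Euclidean norm. Put $w=(\frac45,\frac35)\in H$, and let $\Omega$ be the skew operator $(s,\zeta)\mapsto(0,i\zeta)$ on $H$. For $c\in\C$, let $P_c$ denote multiplication of the complex coordinate by $c$, both on $H$ and on $V_m$. If $|c|\le1$, then $P_c$ increases none of the norms above.

A \emph{filter} is a triple $(m,R,O)$, where $m\ge m_0$ and $R\ge1$ are integers and $O$ is a relatively open subset of $[0,\infty)$. Put $\e=e^{-m}$ and $\rho=1/(2R)$. Let $\Pi$ be the projection of $H$ onto its closed ball of radius $\rho$, and let $\Pi_\C z$ be the complex coordinate of $\Pi z$. Define $\Gamma_0,\Gamma:H\to V_m$ and $\Psi:V_m\to\R$ by
\begin{gather*}
\Gamma_0(z)=\big(|z|,\ \e|z-\Pi z|,\ \e\,\Pi_\C z\big),\qquad\Gamma=(1+\e^2/m)^{-1/2}\,\Gamma_0,\\
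\Psi(y)=\Big(R-\min_{v\in\mathcal C}N(v-y)\Big)_+,\qquad\mathcal C=\big\{P_c\Gamma_0(Rw):\ |c|\in[0,1]\setminus e^{-O/2}\big\}.
\end{gather*}
The set $\mathcal C$ is compact and nonempty. For $\lambda\ge0$ and $r\in[0,R]$, define the \emph{response} $\Theta_\lambda(r)\ge0$ by
\begin{equation}\label{E:Theta}
\Theta_\lambda(r)^2=2\int_0^r\Psi\big(P_\beta\Gamma_0(sw)\big)^2\,\frac{ds}s,\qquad\beta=e^{-\lambda/2}.
\end{equation}

\begin{lem}\label{L:filter}
Every filter has the following properties.
\begin{enumerate}
\item[(i)] $\Gamma$ and $\Psi$ are nonexpansive and vanish at $0$. If $|c|=1$, then $\Gamma P_c=P_c\Gamma$ and $\Psi P_c=\Psi$.
\item[(ii)] $\Theta_\lambda(r)\le r$, with equality if $\lambda\notin O$.
\item[(iii)] If $K\subset O$ is compact, there is $c_0>0$, depending on $R$, $K$ and $O$ but not on $m$, such that $\Theta_\lambda(r)^2\le r^2-c_0\e^2$ for $\lambda\in K$ and $1/R\le r\le R$.
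\end{enumerate}
\end{lem}

\begin{proof}
Let $y=\Gamma_0(z)-\Gamma_0(\hat z)$. Then $|y_0|\le|z-\hat z|$ and, since $\Pi$ is firmly nonexpansive, $|y'|\le\e|z-\hat z|$. By \eqref{E:N},
\begin{equation}\label{E:Gamma0}
N\big(\Gamma_0(z)-\Gamma_0(\hat z)\big)\le|z-\hat z|,
\end{equation}
and so $\|y\|^2\le(1+\e^2/m)|z-\hat z|^2$. Thus $\Gamma$ is nonexpansive. The function $\Psi$ is $1$-Lipschitz even for $N$, and $\Psi(0)=0$ because every point of $\mathcal C$ has first coordinate $R$. The symmetries are clear.

For the same reason, $\Psi(P_\beta\Gamma_0(sw))\le s$ for $s\in[0,R]$. If $\lambda\notin O$, then $P_\beta\Gamma_0(Rw)\in\mathcal C$, and \eqref{E:Gamma0} gives equality. This proves (ii).

For (iii), assume $K\neq\emptyset$, and let $d\in(0,1]$ be the distance from $e^{-K/2}$ to $[0,1]\setminus e^{-O/2}$. Put
$$b=\tfrac35\rho d,\qquad c_1=\tfrac12\big(\sqrt{R^2+b^2}-R\big),\qquad c_2=\frac{c_1^2}{2R+c_1},$$
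so that $0<c_2\le c_1\le\rho$. Let $\lambda\in K$, $s\in[\rho,R]$ and $u=R-s$. The difference between a point of $\mathcal C$ and $P_\beta\Gamma_0(sw)$ has the form
$$y=\big(u,\ \e u,\ \tfrac35\e\rho(c-\beta)\big),\qquad|c-\beta|\ge d.$$
Hence $|y'|\ge\e\sqrt{u^2+b^2}\ge\e(u+2c_1)$. If $N(y)\le u+c_1$, the identity in \eqref{E:N} gives $N(y)^2-u^2\ge\e^2c_1^2$, and therefore $N(y)\ge u+c_2\e^2$. This last inequality also holds if $N(y)>u+c_1$. We conclude that $\Psi(P_\beta\Gamma_0(sw))\le s-c_2\e^2$ on $[\rho,R]$. Then \eqref{E:Theta} gives $\Theta_\lambda(r)^2\le r^2-2c_2\e^2(r-\rho)$ for $r\ge\rho$, and we take $c_0=2\rho c_2$.
\end{proof}

\subsection*{The chain}
Consider a sequence of filters $(m_k,R_k,O_k)_{k\ge1}$, with associated objects $\e_k$, $\Gamma_k$, $\Psi_k$ and $\Theta^k_\lambda$, and a sequence of positive integers $(n_k)$, called \emph{scales}. Set
$$\gamma_k=n_k^{-3},\qquad\omega_k=n_k^{-2},\qquad L_k=n_k^4,\qquad\mathcal X=\bigoplus_{k\ge1}\big(H\oplus L^2(0,L_k;V_{m_k})\big).$$
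The $k$-th \emph{cell} of $x\in\mathcal X$ is written $(z_k,f_k)$; we call $z_k$ the \emph{reservoir} and $f_k$ the \emph{line}. Let $\pi_k$ be the projection onto the first $k$ cells, and let $\ee_k$ be the unit vector whose only nonzero component is $z_k=w$.

For $x,y\in\mathcal X$, we declare that $y\in Ax$ if each $f_k$ belongs to $W^{1,2}$ and there are numbers $q_k$ such that
\begin{gather}
y_k=\big((\gamma_k+\omega_k\Omega)z_k-q_kw,\ df_k/ds\big),\qquad f_k(0)=\sqrt{2\gamma_k}\,\Gamma_k(z_k),\label{E:A1}\\
q_k\ge0,\qquad z_k\cdot w\ge0,\qquad2q_k\,(z_k\cdot w)=a_k^2.\label{E:A2}
\end{gather}
The \emph{inputs} $a_k$ are given by
$$a_1=0,\qquad a_{k+1}=\sqrt{2\gamma_k}\,\Psi_k\big(f_k(L_k)/\sqrt{2\gamma_k}\big).$$

\begin{lem}\label{L:chain}
The operator $A$ is $m$-accretive, and $\overline{D(A)}=\{x:z_k\cdot w\ge0\hbox{ for all }k\}$. The vector $\pi_kJ_\lambda x$ depends only on $\lambda$, $\pi_kx$ and the parameters of the first $k$ cells. There are $c,C>0$, depending only on those parameters, such that
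\begin{equation}\label{E:decay}
\|\pi_kJ_\lambda^lx\|\le C(1+c\lambda)^{-l}\|x\|.
\end{equation}
In particular, $A^{-1}0=\{0\}$ and, for each $\lambda\ge0$, every $\lambda$-orbit converges weakly to $0$.
\end{lem}

\begin{proof}
If $s,q,\hat s,\hat q\ge0$, $2sq=a^2$ and $2\hat s\hat q=\hat a^2$, then
\begin{equation}\label{E:passive}
2(s-\hat s)(q-\hat q)=a^2+\hat a^2-2(s\hat q+\hat sq)\le a^2+\hat a^2-2|a\hat a|\le(a-\hat a)^2.
\end{equation}
The duality mapping of $\mathcal X$ acts componentwise and pointwise. Let $\Delta$ denote the difference between two solutions of \eqref{E:A1}--\eqref{E:A2}. By \eqref{E:passive} and Lemma \ref{L:filter}(i), the contributions of the $k$-th reservoir and the $k$-th line to $\langle j(\Delta x),\Delta y\rangle$ are, respectively,
\begin{align}
\gamma_k|\Delta z_k|^2-\Delta q_k\,(\Delta z_k\cdot w)&\ge\gamma_k|\Delta z_k|^2-\tfrac12(\Delta a_k)^2,\label{E:res}\\
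\tfrac12\|\Delta f_k(L_k)\|^2-\tfrac12\|\Delta f_k(0)\|^2&\ge\tfrac12(\Delta a_{k+1})^2-\gamma_k|\Delta z_k|^2.\label{E:line}
\end{align}
The first $k$ cells therefore contribute at least $\frac12(\Delta a_{k+1})^2\ge0$, and $A$ is accretive. Note that $0\in A0$.

Given $v\in\mathcal X$, we solve $x+\lambda y=v$ one cell at a time. Suppose $a_k$ is known. The reservoir equation expresses $z_k$ as an affine function of $q_k$, with $z_k\cdot w=\alpha+\alpha'q_k$ and
$$\alpha'=\lambda\,w\cdot(I+\lambda\gamma_k+\lambda\omega_k\Omega)^{-1}w>0.$$
Then \eqref{E:A2} has the unique solution $q_k=\big(\sqrt{\alpha^2+2\alpha'a_k^2}-\alpha\big)/(2\alpha')$. Next, $f_k$ solves a linear differential equation with a given initial value, and determines $a_{k+1}$. Comparing with the zero solution in \eqref{E:res}--\eqref{E:line}, we get $\|\pi_kx\|^2+\frac\lambda2a_{k+1}^2\le\|\pi_kx\|\,\|\pi_kv\|$, whence
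\begin{equation}\label{E:energy}
\|\pi_kx\|^2+\lambda a_{k+1}^2\le\|\pi_kv\|^2.
\end{equation}
So $x$ and $y=(v-x)/\lambda$ belong to $\mathcal X$. This proves $m$-accretivity and the assertion on dependence.

A finitely supported $x$ with all $z_k\cdot w\ge0$ can be approximated, without changing its reservoirs, using smooth $f_k$ that have the required value at $0$ and vanish at $L_k$. These approximants belong to $D(A)$, with all $a_k=q_k=0$. This identifies $\overline{D(A)}$.

To prove \eqref{E:decay}, give the $i$-th line the weight $\chi_i(s)=\frac12-\frac s{4L_i}$, and put
$$\mathcal E(x)=\sum_{i\le k}4^{-i}\Big(|z_i|^2+\int_0^{L_i}\chi_i\|f_i\|^2\Big).$$
Then $\mathcal E(x)^{1/2}$ is equivalent to $\|\pi_kx\|$. For $y\in Ax$, integration by parts shows that the correspondingly weighted pairing of $j(x)$ and $y$ is at least
$$\sum_{i\le k}4^{-i}\Big(\frac{\gamma_i}2|z_i|^2+\frac1{8L_i}\int_0^{L_i}\|f_i\|^2-\frac12a_i^2+\frac18a_{i+1}^2\Big)\ge c\,\mathcal E(x),$$
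since the input terms telescope. Thus $x+\lambda y=v$ implies $(1+c\lambda)\mathcal E(x)^{1/2}\le\mathcal E(v)^{1/2}$, which gives \eqref{E:decay}. By \eqref{E:CL}, also $\|\pi_k\mathcal S_tx\|\le Ce^{-ct}\|x\|$. As orbits are bounded, the last assertions follow.
\end{proof}

When the scales grow fast enough, the dynamics reduces to composing the responses. This is the content of the next result, proved in Section \ref{S:proofs}.

\begin{prop}\label{P:scales}
For every sequence of filters, the scales can be chosen so that the following holds for all $k\ge1$ and $\lambda\in[0,k]$.
\begin{enumerate}
\item[(a)] If a $\lambda$-orbit starts at a point $x=\pi_kx$, it passes within $2^{-k}\|x\|$ of $r\ee_{k+1}$ for some $r\in[0,\|x\|]$.
\item[(b)] For $r\in[0,R_k]$, the $\lambda$-orbit of $r\ee_k$ passes within $\delta_k:=2^{-k}+R_k\e_k^2/m_k$ of $\Theta^k_\lambda(r)\,\ee_{k+1}$.
\end{enumerate}
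\end{prop}

\subsection*{Prescribing strong convergence}

\begin{proof}[Proof of Theorem \ref{T:main}]
Write $G$ as the intersection of a decreasing sequence of relatively open subsets of $[0,\infty)$. For each term $U$ of this sequence, choose compact sets $F_i$ with union $U$ and $F_i\subset\operatorname{int}F_{i+1}$, and put $F_0=F_{-1}=\emptyset$. Consider the pairs
$$\big(F_i\setminus\operatorname{int}F_{i-1},\ U\setminus F_{i-2}\big),\qquad i\ge1.$$
Their first members cover $U$, and each point lies in only finitely many of their second members. Enumerate the pairs obtained from all terms of the sequence, keeping repetitions, as $(K^R,O^R)_{R\ge1}$. Each $K^R$ is a compact subset of the open set $O^R$. A point of $G$ belongs to infinitely many $K^R$, and a point outside $G$ belongs to only finitely many $O^R$.

We build the chain in consecutive stages $R=1,2,\dots$. Let $c_0$ be given by Lemma \ref{L:filter}(iii) for $R$, $K^R$ and $O^R$. Choose $m\ge m_0$ with $(R^3/c_0+R)/m\le2^{-R}$, which is possible because $c_0$ does not depend on $m$. Stage $R$ consists of $\lceil R^2/(c_0\e^2)\rceil$ cells, all with the filter $(m,R,O^R)$. The sum of $R_k\e_k^2/m_k$ over this stage is at most $2^{-R}$, so $\sum_k\delta_k<\infty$. By Lemma \ref{L:filter}, if $\lambda\in K^R$, the composition of the responses of the stage maps $[0,R]$ into $[0,1/R]$. Choose the scales by Proposition \ref{P:scales}.

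Let $\lambda\notin G$. Take $k_0\ge\lambda$ such that $\lambda\notin O_k$ for every cell $k\ge k_0$, and $\sum_{k\ge k_0}\delta_k\le1/4$. Then $\Theta_\lambda^k(1)=1$ for $k\ge k_0$. By nonexpansiveness, the errors in successive applications of (b) add up, so
\begin{equation}\label{E:survive}
\hbox{the $\lambda$-orbit of $\ee_{k_0}$ passes within $1/4$ of $\ee_k$ for every $k\ge k_0$.}
\end{equation}
This orbit is not relatively compact, and $\lambda\notin\G(A,0)$.

Let $\lambda\in G$, and consider an orbit with a finitely supported initial point $x$. Take $R\ge\|x\|$ with $\lambda\in K^R$, and let $k+1$ be the first cell of stage $R$. If $R$ is large, then $k\ge\lambda$ and $x=\pi_kx$. Apply (a), and then (b) throughout the stage. The orbit reaches a point of norm at most
$$2^{-k}\|x\|+\sum_{i>k}\delta_i+\frac1R.$$
Since $R$ can be arbitrarily large and the norm is nonincreasing along the orbit, the orbit tends to $0$. Finitely supported points are dense in $\mathcal X$ and in $\overline{D(A)}$, so $\lambda\in\G(A,0)$.

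Finally, placing the lines on disjoint intervals identifies $X$ isometrically with a sum $\mathcal X\oplus\mathcal X'$. We extend $A$ by the identity on $\mathcal X'$, which preserves all the conclusions.
\end{proof}

\subsection*{Prescribing weak convergence}
A flat direction also allows one to record the position of the signal in a fixed coordinate.

\begin{thm}\label{T:weak}
Let $\kappa>1$. There is a Banach space $\tilde X$, isomorphic to $\ell^2$ and satisfying \eqref{E:smooth}, with the following property. For every $G_\delta$ set $G\subset[0,\infty)$ there is an $m$-accretive operator $\tilde A$ on $\tilde X$, with $\tilde A^{-1}0=\{0\}$, such that all $\lambda$-orbits converge strongly if $\lambda\in G$, and some $\lambda$-orbit fails to converge weakly if $\lambda\notin G$.
\end{thm}

\begin{proof}
Let $X$ and $A$ be as above, and let $N$ and $\e$ correspond to $m=m_0$. Give $\tilde X=X\times\R$ the norm $\|(x,s)\|=N(\|x\|,s,0)$. To check \eqref{E:smooth}, put $F(a,s)=N(a,s,0)^2$ and $M=(1-\e)^{-2}$. The function $F$ is convex and even in $a$, so Lemma \ref{L:space} gives $0\le\partial_aF\le2Ma$ for $a\ge0$. Let $a=\|x\|$ and $a_\pm=\|x\pm v\|$. Since $a_++a_-\ge2a$,
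\begin{align*}
F(a_+,s+t)&+F(a_-,s-t)-2F(a,s)\\
&\le M\big(2a(a_++a_--2a)+(a_+-a)^2+(a_--a)^2+2t^2\big)\\
&=M\big(a_+^2+a_-^2-2a^2+2t^2\big)\le2M\kappa_0\big(\|v\|^2+t^2\big)\le2\kappa_0^2\|(v,t)\|^2.
\end{align*}

The function $g(x)=(\sum_k|z_{2k}|^2)^{1/2}$ is $1$-Lipschitz on $X$. Define $\tilde A(x,s)=Ax\times\{s-\e g(x)\}$, whose only zero is the origin. Its resolvent sends $(x,s)$ to
$$\frac1{1+\lambda}\big(J_\lambda x,\,s\big)+\frac\lambda{1+\lambda}\big(J_\lambda x,\,\e g(J_\lambda x)\big).$$
Both pairs are nonexpansive functions of $(x,s)$, the second by the last inequality in \eqref{E:N}. Hence $\tilde A$ is $m$-accretive. Its orbits consist of an orbit of $A$ together with a solution of
$$\frac{s_l-s_{l-1}}\lambda+s_l=\e g(J_\lambda^lx)\quad\hbox{if }\lambda>0,\qquad\dot s(t)+s(t)=\e g(\mathcal S_tx)\quad\hbox{if }\lambda=0,$$
the second equation following from the first by \eqref{E:CL}. If $\lambda\in G$, the right-hand side tends to $0$, and so does $s$.

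If $\lambda\notin G$, take the orbit in \eqref{E:survive}, along which $\liminf g\le1/4$ and $\limsup g\ge3/4$. Weak convergence in $\tilde X$ would make $s$ converge. For $\lambda>0$, this forces $g$ to converge along the orbit, a contradiction. For $\lambda=0$, the function $\dot s$ is uniformly continuous, because $t\mapsto\mathcal S_tx$ is. Convergence of $s$ then gives $\dot s\to0$, and the same contradiction.
\end{proof}

\section{Proofs of the two technical results}\label{S:proofs}

\subsection*{The uniform estimate}
Assume $(\mathrm H_p)$ and write $\phi(u)=\|u\|^p$. In the $L^p$ case, set
$$Q(u,v)=\int(|u|+|v|)^{p-2}(u-v)^2,$$
and in the other case set $Q(u,v)=\|u-v\|^2$. The letters $c$ and $C$ denote positive constants depending only on $X$, $p$ and $\vartheta$.

\begin{lem}\label{L:Q}
For all $u,v,v',x,y,\xi,\eta\in X$, and with $d=x-y$, we have
\begin{enumerate}
\item[(i)] $\phi(v)\ge\phi(u)+\langle\phi'(u),v-u\rangle+cQ(u,v)$;
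\item[(ii)] $Q(u,v)\le C\big(Q(u,v')+Q(v',v)\big)$;
\item[(iii)] $|\phi(d+\xi-\eta)-\phi(d+\xi)-\phi(d-\eta)+\phi(d)|\le C\big(Q(x,x+\xi)+Q(y,y+\eta)+Q(d,d+\xi-\eta)\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
In the $2$-uniformly convex case, (i) is Xu's characterization of such spaces \cite{Xu}, (ii) is clear, and (iii) follows from \eqref{E:smooth2}, as the linear terms cancel.

In the $L^p$ case, consider the functions of $(a,b)\in\R^2$ given by
$$\int_0^1(1-t)|a+t(b-a)|^{p-2}dt\qquad\hbox{and}\qquad\Big(\int_0^1|a+t(b-a)|^{p/2-1}dt\Big)^2.$$
They are continuous and positive away from the origin, and homogeneous of degree $p-2$. Hence they are comparable to $(|a|+|b|)^{p-2}$. The first comparison gives (i), by Taylor's formula. The second shows that $Q(u,v)$ is comparable to the squared $L^2$ distance between $|u|^{p/2-1}u$ and $|v|^{p/2-1}v$, which gives (ii).

The left-hand side of (iii) is at most
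$$p(p-1)\int(|d|+|\xi|+|\eta|)^{p-2}|\xi\eta|\le C\int\Big(|d|^{p-2}(\xi^2+\eta^2)+|\xi|^p+|\eta|^p\Big).$$
We have $\int|\xi|^p\le Q(x,x+\xi)$ and $\int|\eta|^p\le Q(y,y+\eta)$. At points where $|x|\ge|y|$, we have $|d|\le2|x|$, so
$$|d|^{p-2}(\xi^2+\eta^2)\le3(2|x|)^{p-2}\xi^2+2|d|^{p-2}(\xi-\eta)^2.$$
The symmetric bound holds at the remaining points, and (iii) follows by integration.
\end{proof}

\begin{lem}\label{L:step}
Let $0<\lambda\le\mu\le\vartheta\Lambda$, and suppose $\delta:=1-\lambda/\mu\le1/2$. For all $x,y\in X$,
$$\phi(T_\lambda x-T_\mu y)+cQ(x-y,T_\lambda x-T_\mu y)\le(1-\delta)\phi(x-y)+\delta\phi(x-T_\mu y).$$
\end{lem}

\begin{proof}
Applying Lemma \ref{L:Q}(i) at the point $u_t=(1-t)u_0+tu_1$, with $t\in[0,1]$, we get
\begin{equation}\label{E:jensen}
\phi(u_t)+c(1-t)Q(u_0,u_t)\le(1-t)\phi(u_0)+t\phi(u_1).
\end{equation}
Put $d=x-y$, $u=E_\mu x-E_\mu y$, $v=(1-\delta)u+\delta(x-T_\mu y)$ and $d^+=T_\lambda x-T_\mu y$. We claim that
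\begin{gather*}
\phi(u)+cQ(d,u)\le\phi(d),\\
\phi(v)+cQ(u,v)\le(1-\delta)\phi(u)+\delta\phi(x-T_\mu y),\\
\phi(d^+)+cQ(v,d^+)\le\phi(v).
\end{gather*}
The first inequality is trivial if $B=0$. Otherwise it follows from \eqref{E:jensen}, since $E_\mu=(1-t)I+tE_\Lambda$ with $t\le\vartheta$. The second is again \eqref{E:jensen}. For the third, the definition of $E_\lambda$ and the resolvent identity give
$$T_\lambda x=J_\lambda\big((1-\delta)E_\mu x+\delta x\big),\qquad T_\mu y=J_\lambda\big((1-\delta)E_\mu y+\delta T_\mu y\big).$$
Thus $\langle\phi'(d^+),v-d^+\rangle\ge0$ by accretivity, and Lemma \ref{L:Q}(i) applies. We combine the three inequalities and use Lemma \ref{L:Q}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:uniform}]
The left-hand side of \eqref{E:uniform} is at most $2\dist(x,\Sigma)$, so it suffices to treat small $\delta=1-\lambda/\mu$. Fix $\bar x\in\Sigma$, and put $x_i=T_\lambda^ix-\bar x$, $y_n=T_\mu^nx-\bar x$ and
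$$U_i=Q(x_i,x_{i+1}),\qquad U'_n=Q(y_n,y_{n+1}),\qquad W_{i,n}=Q(x_i-y_n,x_{i+1}-y_{n+1}).$$
Lemma \ref{L:step}, with equal step sizes and $y=\bar x$, gives
\begin{equation}\label{E:sumU}
\sum_iU_i+\sum_nU_n'\le C\|x-\bar x\|^p.
\end{equation}
Let $\Phi$ be the function on $[0,\infty)^2$ that is bilinear on each unit square of the integer grid and takes the values $\Phi_{i,n}=\phi(x_i-y_n)$ at the vertices. Write $M_{i,n}=\Phi_{i+1,n+1}-\Phi_{i+1,n}-\Phi_{i,n+1}+\Phi_{i,n}$. At the point $(i+s,n+t)$, with $0<s,t<1$, the derivative of $\Phi$ in the direction $(1,1-\delta)$ is
$$\Phi_{i+1,n+1}-\delta\Phi_{i,n+1}-(1-\delta)\Phi_{i,n}+\ell M_{i,n}\le-cW_{i,n}+\ell M_{i,n},\qquad\ell=(1-\delta)s+t-1,$$
where we used Lemma \ref{L:step}.

The coefficient $\ell$ is small on average. Indeed, along a chord of the square with direction $(1,1-\delta)$, the number $b=t-(1-\delta)s$ is constant. At the entry point $\ell=|b|-1$, and at the exit point $\ell=1-\delta-|\delta-b|$. The mean of $\ell$ on the chord is therefore $\frac12(|b|-|\delta-b|-\delta)\in[-\delta,0]$. By Lemma \ref{L:Q}(iii), the mean of the derivative on the chord is at most
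$$-cW_{i,n}+C\delta(U_i+U_n'+W_{i,n})\le C\delta(U_i+U_n'),$$
provided $\delta$ is small.

The segment from $(0,0)$ to $(k,(1-\delta)k)$ is a union of such chords. Their horizontal lengths add up to at most $1$ in each column of the grid, and at most $2$ in each row. Since $\Phi(0,0)=0$, integration and \eqref{E:sumU} give
$$\Phi\big(k,(1-\delta)k\big)\le C\delta\|x-\bar x\|^p.$$
The condition $|k\lambda-l\mu|\le\mu/2$ means $|(1-\delta)k-l|\le1/2$, so the left-hand side is at least $\frac12\Phi_{k,l}$. Taking the infimum over $\bar x\in\Sigma$ completes the proof.
\end{proof}

\subsection*{The choice of scales}
We return to the chain of Section \ref{S:any}. Fix $k$. Given $\lambda>0$ and $x=\pi_kx$, let $b_l$ be the value of the input $a_{k+1}$ at the point $J_\lambda^lx$, for $l\ge1$. It does not depend on the cells after the $k$-th. Put
$$b_{\rm tot}=\Big(\lambda\sum_{l\ge1}b_l^2\Big)^{1/2},\qquad b_{\max}=\sqrt\lambda\,\sup_{l\ge1}|b_l|.$$
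We first show that a sufficiently slow reservoir collects this signal.

\begin{lem}\label{L:collect}
Fix the first $k$ cells and $\bar\lambda,\delta>0$. There is $T>0$ such that, for all sufficiently large $n_{k+1}$, the following holds. For every $\lambda\in(0,\bar\lambda]$ and $x=\pi_kx$, there is $\zeta\in[0,\|x\|]$ with
$$\big\|J_\lambda^{\lceil T/\lambda\rceil}x-\zeta\ee_{k+1}\big\|\le\delta\|x\|\qquad\hbox{and}\qquad|\zeta-b_{\rm tot}|\le b_{\max}.$$
\end{lem}

\begin{proof}
Write $x^l=J_\lambda^lx$. Define a nondecreasing sequence by $\zeta_0=0$ and $2\zeta_l(\zeta_l-\zeta_{l-1})=\lambda b_l^2$, that is,
$$\zeta_l^2-\zeta_{l-1}^2+(\zeta_l-\zeta_{l-1})^2=\lambda b_l^2.$$
By \eqref{E:energy}, $\lambda\sum_{i>l}b_i^2\le\|\pi_kx^l\|^2$. Hence $\zeta=\lim\zeta_l$ satisfies $0\le\zeta-\zeta_l\le\|\pi_kx^l\|$, and in particular $\zeta\le\|x\|$. Since $\zeta_l-\zeta_{l-1}\le b_{\max}$, we also have $\zeta^2\le b_{\rm tot}^2\le\zeta^2+\zeta b_{\max}$. This gives the second inequality in the statement.

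Let $\gamma$, $\omega$, $z^l$ and $q^l$ refer to cell $k+1$, so that
$$z^l=z^{l-1}+\lambda q^lw-\lambda(\gamma+\omega\Omega)z^l,\qquad z^0=0,\qquad|z^l|\le\|x\|.$$
Put $u^l=z^l-\zeta_lw$ and $\hat q^l=(\zeta_l-\zeta_{l-1})/\lambda$. Inequality \eqref{E:passive}, with $a=\hat a=b_l$, gives $(q^l-\hat q^l)\,u^l\cdot w\le0$. Taking the inner product of the equation for $u^l$ with $u^l$, we obtain
$$|u^l|\le|u^{l-1}|+\lambda(\gamma+\omega)\|x\|.$$
Next, let $v^l$ be the part of $x^l$ formed by line $k+1$ and all later cells. Summing \eqref{E:res} and \eqref{E:line} over these components, as in the proof of \eqref{E:energy}, we find $\|v^l\|^2\le\|v^{l-1}\|^2+2\lambda\gamma\|x\|^2$. Altogether,
$$\|x^l-\zeta\ee_{k+1}\|\le2\|\pi_kx^l\|+\Big(l\lambda(\gamma+\omega)+\sqrt{2l\lambda\gamma}\Big)\|x\|.$$
Take $l=\lceil T/\lambda\rceil$. By \eqref{E:decay}, $\|\pi_kx^l\|\le C(1+c\bar\lambda)^{-T/\bar\lambda}\|x\|$, while $l\lambda\le T+\bar\lambda$. It suffices to choose first $T$ and then $n_{k+1}$ large.
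\end{proof}

It remains to compute the signal produced by a single reservoir. This is where the step size appears.

\begin{lem}\label{L:transmit}
Fix the $k$-th filter $(m,R,O)$ and $\bar\lambda,\delta>0$. If $n_k$ is sufficiently large, then for all $\lambda\in(0,\bar\lambda]$ and $r\in[0,R]$, the initial point $x=r\ee_k$ gives
$$|b_{\rm tot}-\Theta_\lambda(r)|+b_{\max}\le\delta+R\e^2/m.$$
\end{lem}

\begin{proof}
We drop the index $k$ and put $h=\lambda\gamma$. The earlier cells remain at $0$, so the input of cell $k$ vanishes. Its reservoir is given by
$$z^l=r\Big(\tfrac45(1+h)^{-l},\ \tfrac35(1+h+i\lambda\omega)^{-l}\Big),$$
because this sequence satisfies $z^l\cdot w\ge0$ and solves the reservoir equation with $q=0$. The line satisfies $f^l+\lambda\,df^l/ds=f^{l-1}$ and $f^0=0$. By induction,
$$f^l(s)=\sum_{d=0}^{l-1}e^{-s/\lambda}\frac{(s/\lambda)^d}{d!}\,f^{l-d}(0).$$
Set $g_l=\Gamma(z^l)$ for $l\ge1$ and $g_l=0$ for $l\le0$. If $\nu$ is a Poisson random variable with mean $L/\lambda$, then
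$$b_l=\sqrt{2\gamma}\,\Psi(\mathbb E\,g_{l-\nu}).$$
In particular, $b_{\max}\le R\sqrt{2h}\to0$. Here and below, limits are taken as $n\to\infty$, uniformly in $\lambda\in(0,\bar\lambda]$ and $r\in[0,R]$.

For sequences indexed by $l\in\mathbb Z$, use the shift-invariant norm $[u_l]=(2h\sum_l\|u_l\|^2)^{1/2}$. Then $b_{\rm tot}=[\Psi(\mathbb E\,g_{l-\nu})]$. Let $\psi_l=e^{-lh}$ for $l\ge1$ and $\psi_l=0$ otherwise. Summing geometric series, we get
\begin{equation}\label{E:shift}
[\psi_l]\le1,\qquad[\psi_{l-d}-\psi_l]^2=2[\psi_l]^2\big(1-e^{-|d|h}\big)\le2|d|h.
\end{equation}
Write $1+h=e^{h_1}$ and $1+h+i\lambda\omega=e^{h_2+i\varphi}$, with $0<\varphi<\pi/2$. Since $\lambda^2\omega^2/h=\lambda/n\to0$, the ratios $h_1/h$, $h_2/h$ and $\varphi/(\lambda\omega)$ tend to $1$. For $h'\ge h/2$ and $l\ge1$, we have $|e^{-lh'}-e^{-lh}|\le4|h'/h-1|e^{-lh/4}$. Together with Lemma \ref{L:filter}(i), this yields
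$$\big[g_l-P_{e^{-il\varphi}}\Gamma(r\psi_lw)\big]\to0.$$
By Minkowski's inequality, the same is true after replacing $l$ by $l-\nu$ and taking expectations inside the brackets. Next we replace $\psi_{l-\nu}$ by $\psi_{l-\nu_0}$, where $\nu_0=\lfloor L/\lambda\rfloor$. By \eqref{E:shift}, the error is at most
$$r\big(2h\,\mathbb E|\nu-\nu_0|\big)^{1/2}\le R\big(2h\sqrt{L/\lambda}+2h\big)^{1/2}=R\big(2\sqrt\lambda/n+2h\big)^{1/2}\to0.$$
As $c\mapsto P_c$ is affine, we arrive at
$$\big[\mathbb E\,g_{l-\nu}-P_{c_l}\Gamma(r\psi_{l-\nu_0}w)\big]\to0,\qquad c_l=e^{-il\varphi}\,\mathbb E\,e^{i\nu\varphi}.$$
The modulus of $c_l$ does not depend on $l$ and, because $L\omega^2=1$,
$$|c_l|=\exp\Big(-\frac L\lambda(1-\cos\varphi)\Big)\to e^{-\lambda/2}=\beta.$$
Since $\Psi$ is nonexpansive and $\Psi P_{c_l}=\Psi P_{|c_l|}$, it follows that $b_{\rm tot}-[\Psi(P_\beta\Gamma(r\psi_lw))]\to0$.

By \eqref{E:Gamma0}, replacing $\Gamma$ by $\Gamma_0$ changes the last bracket by at most $\big(1-(1+\e^2/m)^{-1/2}\big)r\le R\e^2/m$. The square of the resulting bracket is $2h\sum_{l\ge1}F(lh)^2$, where $F(t)=\Psi(P_\beta\Gamma_0(re^{-t}w))$. The function $F$ is Lipschitz, with $|F(t)|,|F'(t)|\le re^{-t}$ almost everywhere. This Riemann sum therefore differs from $2\int_0^\infty F^2=\Theta_\lambda(r)^2$ by at most $2hR^2$, which tends to $0$.
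\end{proof}

\begin{proof}[Proof of Proposition \ref{P:scales}]
Choose $n_1,n_2,\dots$ in this order, subject to two requirements for each $k$, both with $\bar\lambda=k$. The scale $n_k$ must satisfy Lemma \ref{L:transmit} with $\delta=2^{-k-1}$, and $n_{k+1}$ must satisfy Lemma \ref{L:collect} with $\delta=2^{-k-1}/R_k$. Each requirement is a lower bound that depends only on the filters and the earlier scales. For $\lambda\in(0,k]$, assertions (a) and (b) then hold at iteration $\lceil T/\lambda\rceil$, where $T$ depends on $k$ but not on $\lambda$. The segment $[0,\|x\|]\ee_{k+1}$ is compact and $\Theta^k_\lambda(r)$ is continuous in $\lambda$, so \eqref{E:CL} gives both assertions for $\lambda=0$, at time $T$.
\end{proof}

\end{document}
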